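# Achievable Rates for Gaussian Many-to-One Interference Channels from a Single Random Checksum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given for the rate region of Zhu and Gastpar for the real Gaussian cognitive many-to-one interference channel. The hypotheses are theirs: the decoded integer sums determine the primary codeword, and every user appearing in a sum has a positive computation rate for it. The chain of nested lattices is replaced by one random additive map from a cubic grid to the circle, and messages are represented by short arcs. Unless encoding fails, the joint law of this map and the selected signals is at most a constant times a product law. The error analysis then needs only Chebyshev's inequality, a union bound and the ratio of the volumes of two balls. The corresponding region for the channel without cognitive messages is a special case.

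## I. Introduction

In a cognitive radio channel, a secondary transmitter knows the message of the primary user and can spend part of its power relaying it [2]. When there are many secondary transmitters, their own signals accumulate at the primary receiver. Zhu and Gastpar [1] handled this interference with compute-and-forward [3]. Their primary receiver decodes integer sums of codewords one after another and then eliminates the unwanted codewords. The resulting rate region, [1, Theorem 1], combines power splitting, unequal scaling and dirty-paper coding.

The rate expressions in that theorem are ratios of variances, but the known ways of reaching such expressions take considerable preparation. One way constructs nested lattices that are good for both quantization and coding. Another proves a coding theorem over finite fields and passes to the Gaussian channel by a limit argument.

The contribution of this paper is a self-contained proof of the whole theorem that needs neither preparation. The codes obtained are deterministic, and every codeword meets the power constraint.

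The idea is to give each point of a fine cubic grid an additive *checksum* on the circle $\mathbb R/\mathbb Z$. Each message owns an arc, and the arcs of one user are adjacent. The encoder selects a point of its power ball whose checksum lies in the arc of its message. By additivity, the checksum of an integer sum of codewords lies in a known short arc, and this identifies the sum among the grid points near the receiver's estimate. The message arcs are made so short that each contains only a *constant* number of candidates on average. For this reason the selected points may be treated as independent and uniform, at the cost of a constant factor in the error probability.

Many ingredients come from earlier work. The scaling, the dirty-paper shift and the linear estimates are those of [1], which builds on [3], [4]. Recovering a sum from a shared linear hash goes back to Körner and Marton [5], and selecting a codeword within a bin to Gel'fand and Pinsker [6] and Costa [7]. The two ideas are combined over finite fields in [8], [9]. These papers and the lattice construction of Ordentlich and Erez [10] are the closest predecessors of our argument. Covering by a second moment and packing by a first moment are standard, see [8]–[11]. Our random shifts act like the dithers of [12], and our arcs resemble the signal levels of [13]. The preimage of an arc under an additive map is a shifted Bohr set of rank one [14]. What we have not seen before is the use of these sets in place of a lattice chain, together with the constant-factor comparison in Lemma 2.

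Section II fixes the model, and Section III reviews what the existing techniques require. Section IV contains the scheme, the theorem and its proof. Section V treats the channel without cognitive messages.

Logarithms are binary, $\log^+x=\max\{\log x,0\}$, $\bar\lambda=1-\lambda$ and $[a:b]=\{a,\ldots,b\}$. The closed Euclidean ball with center $\mathbf x$ and radius $r$ is $B(\mathbf x,r)$. We write $\mathbb T=\mathbb R/\mathbb Z$ and identify a real interval with its image in $\mathbb T$, called an arc. An arc may be the whole circle.

## II. System Model and Problem Statement

There are $K+1$ transmitter-receiver pairs. Over $n$ channel uses the outputs are

$$
\mathbf y_0=\mathbf x_0+\sum_{k=1}^K b_k\mathbf x_k+\mathbf z_0,\qquad
\mathbf y_k=h_k\mathbf x_k+\mathbf z_k,\quad k\in[1:K]. \tag{1}
$$

The gains are real and all noise entries are independent $\mathcal N(0,1)$ variables. User $k$ has a message $W_k$ uniform on $[0:M_k-1]$, and the messages are independent. Receiver $k$ estimates $W_k$ from $\mathbf y_k$.

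**Definition 1 (Message configurations).** In the *cognitive* channel, $\mathbf x_0$ is a function of $W_0$, and $\mathbf x_k$ is a function of $(W_0,W_k)$ for $k\ge1$. In the *non-cognitive* channel, each $\mathbf x_k$ is a function of $W_k$ alone.

**Definition 2 (Achievable rates).** Fix $P>0$. A tuple $(R_0,\ldots,R_K)$ of nonnegative numbers is *achievable* if, for every $\epsilon>0$ and all large $n$, there is a code such that:

- $\frac1n\log M_k\ge R_k-\epsilon$ for all $k$;
- $\|\mathbf x_k\|^2\le nP$ for all $k$ and all messages;
- the probability that some receiver errs is at most $\epsilon$.

This power constraint implies the constraint in expectation used in [1].

## III. Existing Proof Techniques

Nothing in this section is used later. It records which steps our proof removes.

- **Nested lattices.** The proof in [1] takes $2(K+1)$ nested lattices from [15], which extends the construction of [12] and relies on lattices good for covering. It compares the effective noise with Gaussian noise as in [3], derives the successive equivalent channels by induction, and orders the fine lattices according to the decoding constraints.

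- **Simplified lattice ensembles.** The most elementary source of such chains known to us is [10], which is applied to successive computation in [13]. It uses Construction A with a prime that grows with $n$. Three facts must still be proved: goodness for quantization, goodness for coding, and a high-probability norm bound for mixtures of noise and Voronoi dithers. Other simplifications for the single-user channel appear in [16], [17].

- **Joint typicality.** The approach of [8], [9], [18] uses nested linear codes. The selected codewords are dependent through the shared code, which [8], [9] handle with a Markov lemma for such codes. Gaussian rates then require an embedding of the integers into a finite field and a discretization limit [9], [18]. This approach also covers general channels and simultaneous decoding, which we do not address.

In the proof below, shaping is done by a ball, so no quantization theorem is needed. Nesting is replaced by adding the lengths of arcs. The dependence among the users is removed by the single inequality (12).

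## IV. A Checksum Based Scheme for Cognitive Many-to-One Channels

### A. The Grid and Its Checksum

Let $\Gamma=n^{-1/2}\mathbb Z^n$, and let $Q:\mathbb R^n\to\Gamma$ be coordinatewise rounding, so that $\|Q(\mathbf x)-\mathbf x\|\le\frac12$. The rounding cells are disjoint cubes of volume $n^{-n/2}$. For $r\ge\frac12$, the cells centered in $B(\mathbf x,r)$ cover $B(\mathbf x,r-\frac12)$ and lie inside $B(\mathbf x,r+\frac12)$. Hence

$$
\kappa\,(r-\tfrac12)^n\le|\Gamma\cap B(\mathbf x,r)|\le\kappa\,(r+\tfrac12)^n, \tag{2}
$$

where $\kappa=n^{n/2}\operatorname{Vol}B(\mathbf 0,1)$. The factor $\kappa$ will cancel.

Draw $\boldsymbol\theta$ uniformly from $[0,1)^n$ and define the checksum

$$
\phi(\mathbf t)=\sqrt n\,\boldsymbol\theta^T\mathbf t \bmod 1,\qquad \mathbf t\in\Gamma .
$$

The map $\phi:\Gamma\to\mathbb T$ is additive. Moreover,

$$
\phi(\mathbf t)\text{ is uniform on }\mathbb T\text{ for each fixed }\mathbf t\ne\mathbf 0. \tag{3}
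$$

Indeed, if $t_i\neq0$, then $\sqrt n\,t_i$ is a nonzero integer. So $\sqrt n\,t_i\theta_i$ is uniform modulo one and independent of the other terms.

**Lemma 1.** Let $V\subset\Gamma$ be finite and nonempty, let $\eta>0$, and let $d$ be uniform on $\mathbb T$ and independent of $\boldsymbol\theta$. The probability that no $\mathbf v\in V$ satisfies $\phi(\mathbf v)\in d+[0,\eta)$ is at most $1/(\eta|V|)$.

*Proof.* We may assume $\eta<1$. Let $\mathbf v\ne\mathbf v'$. The variable $\phi(\mathbf v)-d$ is uniform and independent of $\boldsymbol\theta$, hence independent of $\phi(\mathbf v'-\mathbf v)$, which is uniform by (3). Therefore $\phi(\mathbf v)-d$ and $\phi(\mathbf v')-d$ are independent and uniform. The number of suitable points thus has mean $\eta|V|$ and variance at most $\eta|V|$. Chebyshev's inequality gives the bound. ∎

### B. Main Results

Fix power splits $\lambda_1,\ldots,\lambda_K\in[0,1]$, scalings $\beta_0,\ldots,\beta_K>0$ and real numbers $\gamma_1,\ldots,\gamma_K$. Put

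$$
b_0=1+\sum_{k\ge1}b_k\sqrt{\lambda_k},\qquad
\sigma_0^2=\beta_0^2P,\qquad
\sigma_k^2=\bar\lambda_k\beta_k^2P\quad(k\ge1).
$$

The code has two further constants, $\delta\in(0,1)$ and $C>1$, which do not depend on $n$. For $k\in[0:K]$ let

$$
M_k=\lceil2^{nR_k}\rceil,\qquad
V_k=\Gamma\cap B\big(\mathbf 0,(1-\delta)\sigma_k\sqrt n\big),\qquad
\eta_k=\frac{C}{|V_k|}. \tag{4}
$$

Draw $d_0,\ldots,d_K$ uniformly from $\mathbb T$, independently of each other and of $\boldsymbol\theta$. These variables and $\boldsymbol\theta$ specify the code. Message $w$ of user $k$ is assigned the arc

$$
I_k(w)=d_k+w\eta_k+[0,\eta_k).
$$

Given the messages $w_0,\ldots,w_K$, Transmitter $k$ selects the lexicographically first $\mathbf v_k\in V_k$ such that

$$
\mathbf t_k:=\mathbf v_k+\mathbf q_k\quad\text{satisfies}\quad\phi(\mathbf t_k)\in I_k(w_k). \tag{5}
$$

Here $\mathbf q_0=\mathbf 0$ and $\mathbf x_0=\mathbf v_0/\beta_0$. The cognitive transmitters compute $\mathbf x_0$ from $w_0$ and use

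$$
\mathbf q_k=Q(\gamma_k\mathbf x_0),\qquad
\hat{\mathbf x}_k=\mathbf v_k/\beta_k,\qquad
\mathbf x_k=\sqrt{\lambda_k}\,\mathbf x_0+\hat{\mathbf x}_k. \tag{6}
$$

If no point satisfies (5), the encoder *fails* and sets $\mathbf v_k=\mathbf 0$. Transmitter $k$ sends $\mathbf x_k$ if $\|\mathbf x_k\|^2\le nP$, and sends $\mathbf 0$ otherwise.

Let $\mathbf A=(a_k(\ell))$ be an integer matrix with rows $\ell\in[1:L]$ and columns $k\in[0:K]$. Receiver 0 will decode the sums $\mathbf s_\ell=\sum_ka_k(\ell)\mathbf t_k$ in order, estimating each linearly from $\mathbf y_0$ and the earlier sums. Receiver $k\ge1$ will decode $\mathbf t_k$ from a multiple of $\mathbf y_k$. The noise levels of these estimates are

$$
N_0(\ell)=\min_{\alpha_1,\ldots,\alpha_\ell\in\mathbb R}\Big\{\alpha_\ell^2
+\Big(\alpha_\ell b_0-c_0\beta_0-\sum_{k\ge1}c_k\gamma_k\Big)^2P
+\sum_{k\ge1}(\alpha_\ell b_k-c_k\beta_k)^2\bar\lambda_kP\Big\}, \tag{7}
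$$

where $c_k=a_k(\ell)+\sum_{j<\ell}\alpha_ja_k(j)$, and

$$
N_k=\min_{\nu_k\in\mathbb R}\Big\{\nu_k^2+(\nu_k\sqrt{\lambda_k}\,h_k-\gamma_k)^2P+(\nu_kh_k-\beta_k)^2\bar\lambda_kP\Big\}. \tag{8}
$$

Both are linear least-squares problems, so the minima are attained. Define

$$
r_k(\ell)=\frac12\log^+\frac{\sigma_k^2}{N_0(\ell)},\qquad
\mathcal L_k=\{\ell:a_k(\ell)\ne0\}.
$$

A ratio is read as $0$ if its numerator vanishes, and as $\infty$ if only its denominator does. A minimum over the empty set is $\infty$.

**Theorem 1 (Zhu and Gastpar [1, Theorem 1]).** Let the parameters be as above, and let $\mathbf A'$ be $\mathbf A$ with column $0$ deleted. Assume that $\operatorname{rank}\mathbf A=\operatorname{rank}\mathbf A'+1$, and that $r_k(\ell)>0$ for all $k\in[0:K]$ and $\ell\in\mathcal L_k$. Then every nonnegative rate tuple satisfying

$$
R_0\le\min_{\ell\in\mathcal L_0}r_0(\ell), \tag{9}
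$$

$$
R_k\le\min\Big\{\min_{\ell\in\mathcal L_k}r_k(\ell),\ \frac12\log^+\frac{\sigma_k^2}{N_k}\Big\},\qquad k\in[1:K], \tag{10}
$$

is achievable on the cognitive many-to-one channel.

Three remarks relate this statement to the original.

- The rates are identical to those of [1]. The maximizations over the $\alpha_j$ and $\nu_k$ have been moved into (7) and (8), and $\sum_{k\ge1}c_k\gamma_k$ is the quantity called $g(\ell)$ there.
- Ranks are taken over $\mathbb Q$, or equivalently modulo any sufficiently large prime. In [1] the admissible matrices are written over $\mathbb F_p$ with $p$ unspecified, while the rate formulas and the elimination argument treat them as integer matrices.
- The theorem is a statement about achievable rates. The codes with which we prove it are not nested lattice codes.

### C. Proof of Theorem 1

Fix a message tuple, and let $F$ be the event that some encoder fails. Throughout the analysis, $\mathbf t_k,\hat{\mathbf x}_k,\mathbf x_k,\mathbf y_k$ and $\mathbf s_\ell$ denote the functions of

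$$
(\mathbf v,\mathbf z)=(\mathbf v_0,\ldots,\mathbf v_K,\mathbf z_0,\ldots,\mathbf z_K)
$$

given by the formulas above, with no input replaced by $\mathbf 0$. A power violation will be counted as an error.

Let $\Pr$ denote probability over the random code and the noise. Let $\Pr^*$ denote the law under which $\boldsymbol\theta$, the $\mathbf v_k$ and the $\mathbf z_k$ are all independent, each $\mathbf v_k$ is uniform on $V_k$, and $\boldsymbol\theta$ and $\mathbf z$ keep their distributions.

**Lemma 2.** For every event $E$ determined by $(\boldsymbol\theta,\mathbf v,\mathbf z)$,

$$
\Pr(F\cup E)\le\frac{K+1}{C}+C^{K+1}\,{\Pr}^*(E). \tag{11}
$$

*Proof.* Condition (5) says that $\phi(\mathbf v_k)\in d_k'+[0,\eta_k)$, where

$$
d_k'=d_k+w_k\eta_k-\phi(\mathbf q_k).
$$

The variable $d_0'$ is a fixed shift of $d_0$. For $k\ge1$, the variable $d_k'$ is $d_k$ shifted by a function of $(\boldsymbol\theta,d_0)$. So, given $\boldsymbol\theta$, the variables $d_0',\ldots,d_K'$ are independent and uniform. Lemma 1 now gives $\Pr(F)\le(K+1)/C$.

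A successful encoder can select a point only if its arc covers the checksum of that point. Hence, for any fixed $\mathbf u_k\in V_k$,

$$
\begin{aligned}
\Pr(F^c,\ \mathbf v_k=\mathbf u_k\ \forall k\mid\boldsymbol\theta)
&\le\Pr\big(\phi(\mathbf u_k)\in d_k'+[0,\eta_k)\ \forall k\mid\boldsymbol\theta\big)\\
&\le\prod_{k=0}^K\eta_k=C^{K+1}\prod_{k=0}^K\frac1{|V_k|}.
\end{aligned} \tag{12}
$$

The noise is independent of the code. Summing and integrating (12) over $E$ therefore gives $\Pr(F^c\cap E)\le C^{K+1}\Pr^*(E)$. ∎

**Lemma 3.** Fix real numbers $\mu,\mu_0,\ldots,\mu_K$ and $j\in[0:K]$. Then

$$
\frac1n\Big\|\mu\mathbf z_j+\mu_0\mathbf x_0+\sum_{k\ge1}\mu_k\hat{\mathbf x}_k\Big\|^2
\le\mu^2+(1-\delta)^2\Big(\mu_0^2+\sum_{k\ge1}\mu_k^2\bar\lambda_k\Big)P+o(1),
$$

where the last term tends to zero in $\Pr^*$-probability.

*Proof.* Expand the square. For the diagonal terms, (4) gives $\|\mathbf x_0\|^2\le n(1-\delta)^2P$ and $\|\hat{\mathbf x}_k\|^2\le n(1-\delta)^2\bar\lambda_kP$, while $\|\mathbf z_j\|^2/n\to1$ in probability.

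Under $\Pr^*$ the vectors are independent, and the law of each is invariant under permutations and sign changes of the coordinates. Each thus has second-moment matrix $\tau\mathbf I$ for some $\tau\le\max\{1,P\}$. The inner product of two of them has second moment $n\tau\tau'$, so it is $o(n)$ in probability by Chebyshev's inequality. ∎

**Decoding steps.** Each step of a receiver has a target $\mathbf s=\sum_ka_k\mathbf t_k$, an estimate $\hat{\mathbf s}$ and a level $N$:

| Step | Target $\mathbf s$ | Estimate $\hat{\mathbf s}$ | Level $N$ |
|---|---|---|---|
| Receiver 0, $\ell=1,\ldots,L$ | $\mathbf s_\ell$ | $\alpha_\ell\mathbf y_0-\sum_{j<\ell}\alpha_j\mathbf s_j$ | $N_0(\ell)$ |
| Receiver $k\ge1$ with $R_k>0$ | $\mathbf t_k$ | $\nu_k\mathbf y_k$ | $N_k$ |

The coefficients are minimizers in (7) and (8), chosen separately for each step. A cognitive receiver with $R_k=0$ has only one message and does nothing. Receiver 0 forms its estimates from the sums it has decoded. In the analysis, $\hat{\mathbf s}$ always refers to the true earlier sums.

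The set of achievable tuples is closed, so we may decrease every positive rate slightly. Then (9) and (10) give $2^{2R_k}N<\sigma_k^2$ in every step with $a_k\ne0$ and $R_k>0$. For $R_k=0$ the same inequality is the hypothesis $r_k(\ell)>0$. There are finitely many steps, so we can fix $\delta$ with

$$
2^{R_k}\sqrt{N+\delta}<(1-\delta)\sigma_k\qquad\text{in every step, for all }k\text{ with }a_k\ne0. \tag{13}
$$

All steps use the same rule. Outside $F$ we have $\phi(\mathbf t_k)\in d_k+[0,M_k\eta_k]$ for every $k$. By additivity, $\phi(\mathbf s)$ lies in

$$
J=\Big\{\sum_ka_k(d_k+\xi_k):0\le\xi_k\le M_k\eta_k\Big\}.
$$

This is an arc of length at most $\rho:=\sum_k|a_k|M_k\eta_k$, and it does not depend on the messages. The receiver outputs the unique point of

$$
D=\Gamma\cap B\big(\hat{\mathbf s},\sqrt{n(N+\delta)}\big)
$$

whose checksum is in $J$. If there is not exactly one, it declares an error.

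**Error events.** Let $E$ be the union of the following events, over all users and all steps:

1. $\|\mathbf x_k\|^2>nP$;
2. $\mathbf s\notin D$;
3. $\phi(\mathbf s'-\mathbf s)\in[-\rho,\rho]$ for some $\mathbf s'\in D\setminus\{\mathbf s\}$.

This event is determined by $(\boldsymbol\theta,\mathbf v,\mathbf z)$, and its definition does not involve the messages. We show that $\Pr^*(E)\to0$.

The first event is impossible for $k=0$. For $k\ge1$, Lemma 3 gives $\|\mathbf x_k\|^2/n\le(1-\delta)^2P+o(1)$, so its probability vanishes.

For the second event, the Appendix expands $\hat{\mathbf s}-\mathbf s$. Up to a rounding error of bounded norm, it is a combination as in Lemma 3 with $\mu^2+(\mu_0^2+\sum_{k\ge1}\mu_k^2\bar\lambda_k)P=N$. Hence $\|\hat{\mathbf s}-\mathbf s\|^2/n\le N+o(1)$. Since $\mathbf s\in\Gamma$, this probability vanishes too.

For the third event, note that under $\Pr^*$ the pair $(\mathbf s,D)$ is independent of $\boldsymbol\theta$. Condition on this pair and apply (3), the union bound and (2). For large $n$ the probability is at most

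$$
2\rho\,\kappa\big(\sqrt{n(N+\delta)}+\tfrac12\big)^n
\le2C\sum_{k:a_k\ne0}|a_k|\,M_k
\left(\frac{\sqrt{n(N+\delta)}+\frac12}{(1-\delta)\sigma_k\sqrt n-\frac12}\right)^{n}. \tag{14}
$$

The inequality uses $\eta_k=C/|V_k|$ and the lower bound in (2). The right side tends to zero by (13). Thus $\Pr^*(E)\to0$.

**Recovering the messages.** Suppose that neither $F$ nor $E$ occurs. No input is replaced by $\mathbf 0$, so the $\mathbf y_k$ are the actual outputs. In each step, $\mathbf s$ lies in $D$ and has its checksum in $J$. A second such point would cause the third event. Hence each cognitive receiver with $R_k>0$ finds $\mathbf t_k$, and by induction on $\ell$ Receiver 0 finds $\mathbf s_1,\ldots,\mathbf s_L$.

By the rank hypothesis, the left kernel of $\mathbf A'$ is strictly larger than that of $\mathbf A$. So some rational combination of the rows of $\mathbf A$ equals $(1,0,\ldots,0)$. The same combination of the $\mathbf s_\ell$ is $\mathbf t_0$. In particular, $\mathcal L_0$ is nonempty.

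It remains to read $w_k$ from $\mathbf t_k$, for $k=0$ and for each $k$ with $R_k>0$. Such a user has $a_k\ne0$ in some step, and $M_k\eta_k\le\rho$ for that step. The factor multiplying $2\rho$ in (14) is at least $1$, by (2) applied to a ball centered at the origin. So (14) also gives $\rho\to0$. For large $n$ the arcs $I_k(0),\ldots,I_k(M_k-1)$ are therefore disjoint, and $\phi(\mathbf t_k)$ determines $w_k$.

Finally, given $\epsilon\in(0,1)$, take $C=2(K+1)/\epsilon$. By Lemma 2, for all large $n$ and every message tuple, the error probability averaged over the random code is at most

$$
\frac\epsilon2+C^{K+1}\,{\Pr}^*(E)\le\epsilon .
$$

After averaging over the messages, some value of $(\boldsymbol\theta,d_0,\ldots,d_K)$ has error probability at most $\epsilon$. Fixing this value gives a deterministic code satisfying Definition 2. ∎

## V. Non-Cognitive Many-to-One Channels

The same construction gives the second achievability theorem of [1]. Let $\tilde r_k(\ell)$ denote $r_k(\ell)$ evaluated with all $\lambda_j$ and $\gamma_j$ equal to zero.

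**Theorem 2 (Zhu and Gastpar [1, Theorem 2]).** Let $\beta_0,\ldots,\beta_K>0$, and let the integer matrix $\mathbf A$ satisfy $\operatorname{rank}\mathbf A=\operatorname{rank}\mathbf A'+1$. Assume that $\tilde r_k(\ell)>0$ for all $k\in[0:K]$ and $\ell\in\mathcal L_k$. Then every nonnegative rate tuple satisfying

$$
R_0\le\min_{\ell\in\mathcal L_0}\tilde r_0(\ell),\qquad
R_k\le\min\Big\{\min_{\ell\in\mathcal L_k}\tilde r_k(\ell),\ \frac12\log(1+h_k^2P)\Big\}\quad(k\ge1)
$$

is achievable on the non-cognitive many-to-one channel.

*Proof.* With $\lambda_k=\gamma_k=0$, equation (6) gives $\mathbf q_k=\mathbf 0$ and $\mathbf x_k=\hat{\mathbf x}_k$. Transmitter $k\ge1$ then makes no use of $W_0$, so the code of Section IV is a non-cognitive code. The minimum in (8) is $N_k=\beta_k^2P/(1+h_k^2P)$, attained at $\nu_k=\beta_kh_kP/(1+h_k^2P)$. Substituting this in (10) gives the stated rates. ∎

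The constant gap and capacity results for symmetric channels in [1, Theorem 3] are derived there by evaluating this region. That step does not depend on the code, and we do not repeat it.

## Appendix: Derivations in the Proof of Theorem 1

Write $O(1)$ for a vector whose norm is bounded by a constant independent of $n$, $\mathbf v$ and $\mathbf z$. From (1), (5) and (6), for $k\ge1$,

$$
\mathbf t_0=\beta_0\mathbf x_0,\qquad
\mathbf t_k=\beta_k\hat{\mathbf x}_k+\gamma_k\mathbf x_0+O(1),
$$

$$
\mathbf y_0=b_0\mathbf x_0+\sum_{k\ge1}b_k\hat{\mathbf x}_k+\mathbf z_0,\qquad
\mathbf y_k=\sqrt{\lambda_k}\,h_k\mathbf x_0+h_k\hat{\mathbf x}_k+\mathbf z_k .
$$

In step $\ell$ of Receiver 0 we have $\hat{\mathbf s}-\mathbf s=\alpha_\ell\mathbf y_0-\sum_{k\ge0}c_k\mathbf t_k$. This equals

$$
\alpha_\ell\mathbf z_0+\Big(\alpha_\ell b_0-c_0\beta_0-\sum_{k\ge1}c_k\gamma_k\Big)\mathbf x_0
+\sum_{k\ge1}(\alpha_\ell b_k-c_k\beta_k)\hat{\mathbf x}_k+O(1).
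$$

At Receiver $k\ge1$ we have $\hat{\mathbf s}-\mathbf s=\nu_k\mathbf y_k-\mathbf t_k$. This equals

$$
\nu_k\mathbf z_k+(\nu_k\sqrt{\lambda_k}\,h_k-\gamma_k)\mathbf x_0+(\nu_kh_k-\beta_k)\hat{\mathbf x}_k+O(1).
$$

The coefficients in these two expressions are the ones squared in (7) and (8), respectively.
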